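# The multivariate fractional Brownian motion without joint Gaussianity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multivariate fractional Ornstein–Uhlenbeck process of Dugo, Giorgio and Pigato is driven by a vector of fractional Brownian motions that is jointly self-similar, has stationary increments, and is assumed to be jointly Gaussian. We ask what the last assumption adds. It follows from the others and the covariance exactly when a certain coherence matrix has rank one. At every nondegenerate parameter value, zero correlation included, there is a mixing process with all the other properties and the same covariance in which each component is a deterministic function of any other. The reason is an isomorphism theorem: every multivariate fractional Brownian motion is an invertible function of a single one-dimensional Brownian motion, through a map that commutes with all time shifts and all rescalings. The proof extracts independent coin tosses from a Brownian path without choosing a time origin or a time unit.

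## 1. Introduction

In this paper we examine one hypothesis in the definition of the multivariate fractional Ornstein–Uhlenbeck process (mfOU) of Dugo, Giorgio and Pigato [5]. Its driving noise, the multivariate fractional Brownian motion (mfBm), is required to have fractional Brownian (fBm) components, to be jointly self-similar with stationary increments, and to be jointly Gaussian. The form of its covariance does not need the last requirement [11]. So the correlation parameters $\rho$ and $\eta$ estimated in [5] make sense without it. Do they still determine the dependence between the components, at least for ergodic processes?

There are reasons to expect so. Shifts and rescalings together act irreducibly on the Gaussian space of an fBm, which leaves very few linear constructions. Moreover, an ergodic coupling in which no component anticipates another is necessarily Gaussian (Proposition 3.5).

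We show that the answer is nevertheless negative, except in the most degenerate case (Theorem 3.2). For nondegenerate $(\rho,\eta)$, one component can even determine all the others (Theorem 3.3). For example, two fractional Ornstein–Uhlenbeck processes with jointly self-similar noise can be uncorrelated at every lag and still be functions of each other.

Our main tool is that all mfBm's are isomorphic as actions of the affine group of the time axis (Theorem 3.1). The moving average representation of a nondegenerate $d$-variate mfBm needs $d$ white noises. A nonlinear representation with the same symmetries needs only one, and can be chosen invertible.

*Related work:* The Gaussian models are classified in [1, 4] and applied to volatility in [2, 6]. Lemańczyk, Parreau and Thouvenot [12] study stationary Gaussian sequences all of whose ergodic self-couplings are Gaussian. To our knowledge, the corresponding question for jointly self-similar processes has not been considered.

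For shifts alone, Theorem 3.1 follows from Ornstein's theorem on Bernoulli flows [15]. The extension by Ornstein and Weiss [16] concerns unimodular amenable groups, and the affine group is not unimodular. The closest result we know is that of Wilkens [19], following [18], who constructs isomorphisms between Poisson processes over locally compact groups. Kosloff and Soo [10] construct isomorphisms between reflected Brownian motions under shifts. A Poisson process on a group has independent parts in disjoint regions of the group. A single Brownian motion comes with no such decomposition over the affine group, and producing one is the main difficulty here.

Several ideas are borrowed. Markers that survive a resampling of the marked data come from Keane and Smorodinsky [9] and Holroyd, Lyons and Soo [8]. Our markers are rainflow cycles [17], which are related to the extrema of Neveu and Pitman [14]. The last step of the isomorphism is Pełczyński's decomposition trick, and the approximation of couplings by isomorphisms is in the spirit of [3].

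*Outline:* Section 2 introduces self-similar couplings and their coherence matrix. Section 3 states the results, and Section 4 lists what remains open. All proofs are in Section 5.

## 2. Definition of self-similar couplings and main properties

### 2.1. Couplings and isomorphisms

Let $\mathrm{Aff}$ be the group of maps $g(t)=h+rt$, with $h\in\mathbb R$ and $r>0$. Given exponents $H_1,\dots,H_d$, it acts on paths by
$$(g^*B)^i_t=r^{-H_i}\big(B^i_{h+rt}-B^i_h\big).$$

**Definition 2.1.** A *self-similar coupling* is a continuous process $B=(B^1_t,\dots,B^d_t)_{t\in\mathbb R}$ such that:

- each $B^i$ is an fBm with index $H_i\in(0,1)$ and $\operatorname{Var}B^i_1=1$;
- $g^*B$ has the law of $B$ for every $g\in\mathrm{Aff}$.

It is *ergodic*, or *mixing*, if the action of the shifts is.

An mfBm is a self-similar coupling that is jointly Gaussian. To any coupling and any $\alpha_i,\nu_i>0$ we associate the stationary process
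$$Y^i_t=\nu_i\int_{-\infty}^t e^{-\alpha_i(t-s)}\,dB^i_s,\qquad i=1,\dots,d. \tag{2.1}$$
When $B$ is an mfBm, this is the mfOU process.

**Definition 2.2.** A *system* is a random element of a standard Borel space with a law-preserving action $g\mapsto g^*$ of $\mathrm{Aff}$. A measurable map is *equivariant* if it commutes almost surely with each $g^*$. An *isomorphism* between two systems is an equivariant, law-preserving measurable bijection between sets of full measure.

We write $\cong$ for isomorphism and $\times$ for the independent product. The system given by one two-sided Brownian motion is denoted by $\mathsf B$.

### 2.2. The coherence matrix

Put $\hat f(\lambda)=\int e^{\mathrm is\lambda}f(s)\,ds$. We make the real space $L^2(\mathbb R)$ a complex Hilbert space by setting
$$\widehat{zf}(\lambda)=z\hat f(\lambda)\quad(\lambda>0,\ z\in\mathbb C),\qquad (f,f')=\frac1\pi\int_0^\infty\hat f\,\overline{\hat{f'}}\,d\lambda .$$
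The usual scalar product is $\langle f,f'\rangle=\operatorname{Re}(f,f')$.

We identify a Brownian motion $W$ with its Wiener integrals $W(f)$, and set $(zW)(f)=W(zf)$. In this way complex matrices act equivariantly on vectors of Brownian motions.

The Mandelbrot–Van Ness kernel $k^H_t$ is given by
$$\hat k^H_t(\lambda)=\gamma_H\,(e^{\mathrm it\lambda}-1)(\mathrm i\lambda)^{-H-1/2},\qquad \gamma_H^2=\Gamma(2H+1)\sin\pi H.$$
The span of these kernels contains all translates of $k_1^H$, whose Fourier transform is nonzero almost everywhere. It is therefore dense in $L^2(\mathbb R)$. Hence each component of a coupling can be written as $B^i_t=W^i(k^{H_i}_t)$ for a unique Brownian motion $W^i$, and $W^i\mapsto B^i$ is an isomorphism.

**Lemma 2.3.** *For every self-similar coupling there is a unique Hermitian positive semidefinite matrix $G$ with unit diagonal such that*
$$\mathbb E[W^i(f)W^j(f')]=\operatorname{Re}\big(G_{ij}(f,f')\big). \tag{2.2}$$
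*For given exponents, each such $G$ corresponds to exactly one mfBm law. This mfBm is isomorphic to $\mathsf B^k$, where $k=\operatorname{rank}G$.*

We call $G$ the *coherence matrix*. Given the exponents, it is equivalent to the covariance of $B$.

### 2.3. Comments

**Remark 2.4.** Write $H_{ij}=H_i+H_j$. In the parametrization of [5],
$$G_{ij}=e^{\mathrm i\pi(H_i-H_j)/2}\,\frac{\Gamma(H_{ij}+1)}{\gamma_{H_i}\gamma_{H_j}}\Big(\rho_{ij}\sin\frac{\pi H_{ij}}2+\mathrm i\,\eta_{ij}\cos\frac{\pi H_{ij}}2\Big),$$
with the cosine replaced by $\pi/2$ when $H_{ij}=1$. Positive semidefiniteness of $G$ is the admissibility condition of [1]. For $d=2$, the coherency $C_{12}$ of [5] equals $|G_{12}|^2$. Thus $G$ is positive definite inside the ellipse of admissible $(\rho,\eta)$ and has rank one on its boundary.

**Remark 2.5.** Choosing $G$ at random and then sampling an mfBm gives trivial non-Gaussian couplings. These are not ergodic. All the couplings constructed below are mixing.

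## 3. Dependence between the components

### 3.1. An isomorphism theorem

**Theorem 3.1.** *Every mfBm is isomorphic to a one-dimensional Brownian motion, whatever its dimension, Hurst exponents and admissible parameters $\rho,\eta$. So is a sequence of independent Brownian motions, and so is the symmetric $\beta$-stable Lévy process, with exponent $1/\beta$, for each $\beta\in(0,2)$.*

### 3.2. Non-Gaussian couplings

Fix $d\ge2$, exponents $H_1,\dots,H_d\in(0,1)$ and a coherence matrix $G$.

**Theorem 3.2.** *If $G$ has rank one, every self-similar coupling with coherence matrix $G$ is Gaussian. Otherwise there is a mixing self-similar coupling with coherence matrix $G$ that is not Gaussian.*

In the nondegenerate case the dependence can be complete.

**Theorem 3.3.** *Let $G$ be positive definite and let $\varepsilon>0$. There is a mixing self-similar coupling $\tilde B$ such that:*

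1. *its coherence matrix is exactly $G$;*
2. *for each $i$, the whole process $\tilde B$ is a measurable function of the path $\tilde B^i$;*
3. *on the same probability space there is an mfBm $B$ with coherence matrix $G$ and $\mathbb E|\tilde B^i_t-B^i_t|^2\le\varepsilon|t|^{2H_i}$ for all $i$ and $t$.*

**Corollary 3.4.** *Consider an mfOU process with positive definite $G$. There is a stationary mixing process of the form (2.1), driven by a self-similar coupling, that has the same law for each component and the same cross-covariance functions, and in which any one component determines all the others.*

### 3.3. Non-anticipative couplings

Let $\mathcal F_t$ be generated by the increments of $W^1,\dots,W^d$ before time $t$. Call a coupling *non-anticipative* if, for each $i$ and $t$, the increments of $W^i$ after $t$ are independent of $\mathcal F_t$.

**Proposition 3.5.** *An ergodic non-anticipative self-similar coupling is Gaussian, and its coherence matrix is real.*

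These are the models called causal in [5]. For them, joint Gaussianity can be replaced by an assumption on the flow of information.

### 3.4. Comments

**Remark 3.6.** The low frequency estimators of [5] are linear combinations of sample cross-covariances. By the ergodic theorem, they converge to the same $\rho$ and $\eta$ for the process of Corollary 3.4 as for the mfOU process. Reading $\rho=\eta=0$ as independence therefore rests on the Gaussian assumption.

**Remark 3.7.** Linear equivariant maps between the systems $\mathsf B^k$ are complex matrices, by the proof of Lemma 2.3. So the rank of $G$ classifies mfBm's up to linear isomorphism. Theorem 3.1 shows that this invariant disappears when nonlinear maps are allowed.

## 4. Summary and outlook

For two components the answer is complete. On the boundary of the admissible ellipse, joint Gaussianity is automatic. At every interior point, the same $(\rho,\eta)$ is compatible with a non-Gaussian coupling in which each component determines the other.

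For $d\ge3$, Theorem 3.2 still decides when Gaussianity is automatic. We do not know whether Theorem 3.3 extends to singular matrices of rank at least two. We also do not address which central limit theorems of [5] survive for non-Gaussian couplings.

## 5. Proofs and technical results

*Proof of Lemma 2.3.* The left side of (2.2) is a bounded bilinear form, so it equals $\langle Tf,f'\rangle$ for a bounded operator $T$. By invariance, $T$ commutes with translations and dilations. It is therefore a Fourier multiplier that is constant on $(0,\infty)$. Call the constant $G_{ij}$.

Symmetry of the covariance gives $G_{ji}=\overline{G_{ij}}$, and clearly $G_{ii}=1$. Positivity follows from
$$\operatorname{Var}\sum_iW^i(z_if)=\|f\|^2\sum_{i,j}G_{ij}z_i\bar z_j.$$

Conversely, write $G=AA^*$ with $A\in\mathbb C^{d\times k}$ of rank $k$, and let $V$ be a standard $k$-dimensional Brownian motion. Then $W=AV$ is Gaussian and satisfies (2.2). A left inverse of $A$ recovers $V$ from $W$. ∎

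### 5.1. Cycles and reflections

In Sections 5.1–5.3, paths are taken modulo additive constants.

A *cycle* of a continuous path $w$ is a quadruple $\omega=(a,p,q,b)$, with $a<p<q<b$, such that
$$w_a=w_q\ne w_p=w_b$$
and $w_t$ lies strictly between these two values for all $t\in(a,b)\setminus\{p,q\}$. The path thus crosses the same strip three times. We use the following terms.

- The *window* is $I=[a,b]$, the *length* is $b-a$, and the *middle part* is $P=(p,q)$.
- The *range* is $R=w(I)$, the *height* is $|w_p-w_q|$, and the *middle level* is $m=(w_p+w_q)/2$.
- The *core* is $K=[\sigma,\tau]$, where $\sigma$ and $\tau$ are the first and last visits to $m$ in $P$.

Primes refer to a second cycle $\omega'$.

The *reflection* $\phi_\omega w$ equals $2m-w$ on $K$ and $w$ elsewhere. The reflected path still has the cycle $\omega$, with the same core, and reflecting again restores $w$. We say that $\omega$ *cuts* $\omega'$ if $I'\subset P$ and $I'$ contains $\sigma$ or $\tau$.

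**Lemma 5.1.** *Let $\omega,\omega'$ be distinct cycles of $w$.*

(a) *If $I'$ meets $P$, then $I'\subset P$ or $I'\supset[p,q]$.*

(b) *If $P'$ meets $P$, then $I'\subset P$ or $I\subset P'$.*

(c) *The cycles not cut by $\omega$ are the same for $w$ and for $\phi_\omega w$, with the same heights and cores.*

*Proof.* (a) Otherwise $I'$ contains exactly one of $p,q$. Reversing time and sign if necessary, assume $p<a'<q\le b'$ and $w_q<w_p$. The value $w_{a'}$ is an endpoint of $R'$ and exceeds $w_q\in R'$, so it is the upper endpoint. Since $w_b=w_p>w_{a'}$, we get $I'\subset(p,b)$. Then $q$ is the only minimizer of $w$ on $I'$. But $p'$ and $b'$ are both minimizers, a contradiction.

(b) If neither inclusion holds, (a) gives $R\subset R'$ and $R'\subset R$. Then $P$ and $P'$ are intersecting components of $w^{-1}(\operatorname{int}R)$, so they coincide. The adjacent components coincide too, and $\omega=\omega'$.

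(c) Since the reflection is an involution, it suffices to consider a cycle $\omega'$ of $w$ that is not cut by $\omega$. The claim is clear if $I'$ misses $K$, or if $I'\subset(\sigma,\tau)$. By (a), the remaining case is $I'\supset[p,q]$, and then $R\subset R'$.

The two paths differ only on $P$, where both take values in $\operatorname{int}R$. Hence $\omega'$ remains a cycle with the same height. Its core is unchanged if $P'$ misses $P$. Otherwise $I\subset P'$ by (b), and there are two cases.

- If $m'\notin\operatorname{int}R$, neither path visits $m'$ during $P$.
- If $m'\in\operatorname{int}R$, both paths visit $m'$ during $(a,p)$ and during $(q,b)$.

In both cases the first and last visits to $m'$ in $P'$ are unchanged. ∎

For $s<t$, define a map $\Phi_{s,t}$ on paths as follows. Suppose that $w$ has a unique maximizer and a unique minimizer on $[s,t]$, and call them $p<q$ in order of occurrence. Reflect $w$ about $m=(w_p+w_q)/2$ between its first and last visits to $m$ in $[p,q]$. Leave all other paths unchanged. This is an involution, and for every cycle
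$$\phi_\omega w=\Phi_{s,t}w\qquad\text{whenever }a<s<p,\quad q<t<b. \tag{5.1}$$
Taking rational $s,t$ also gives a measurable enumeration of the cycles.

**Lemma 5.2.** *The map $\Phi_{s,t}$ preserves Wiener measure.*

*Proof.* The map involves only the increments in $[s,t]$, so we may work on $[0,1]$.

For an $n$-step simple random walk path, let $p<q$ be the first times at which the two extreme values are attained, and let $m=\lfloor(\max+\min)/2\rfloor$. Consider the piece between the first and last visits to $m$ in $[p,q]$. Reflect it about $m$ if both the piece and its mirror image lie strictly between the extreme values, and otherwise do nothing. This is an involution of a finite set, so it preserves the uniform law.

Almost surely, a Brownian path has unique extremizers $p<q$ on $[0,1]$, and $m$ is not the value of a local extremum in $(p,q)$. To see the second claim, note that its failure gives three disjoint closed rational intervals, ordered from left to right, with extreme values satisfying $e_1+e_3=2e_2$. This has probability zero. Indeed, the increment across the gap between the last two intervals has a density, is independent of the other increments, and enters only $e_3$.

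Let rescaled walk paths converge uniformly to such a path. Their extremal times and middle levels converge. The limit path crosses $m$ immediately after its first visit and immediately before its last, so these two times converge as well. Between them, the limit path and its mirror image stay away from the extreme values. Hence the walks are eventually reflected, and their images converge uniformly to the image under $\Phi_{0,1}$. Donsker's theorem and the Skorokhod representation complete the proof. ∎

### 5.2. A family of cycles that is stable under reflections

Fix $\kappa>0$. A cycle is a *candidate* if
$$\min(p-a,\,q-p)\ge\tfrac14(b-a),\qquad |w_p-w_q|\ge\kappa\sqrt{b-a}.$$
This condition is invariant under $\mathrm{Aff}$.

A cycle is determined by $p$: the time $b$ is the first return to $w_p$, and $q$ and $a$ are then determined in turn. For a candidate of length at least $\ell$, the time $p$ is a strict extremizer on $[p-\ell/4,p+\ell/4]$. Two such maximizers, or two such minimizers, are more than $\ell/4$ apart. Therefore
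$$\text{a bounded interval contains finitely many candidate windows of length}\ge\ell. \tag{5.2}$$

**Lemma 5.3.** *For $\kappa$ large, the following hold almost surely for a Brownian motion $W$.*

(a) *There is a unique set $\mathcal S$ of candidates such that a candidate belongs to $\mathcal S$ if and only if no member of $\mathcal S$ cuts it. It is a measurable equivariant function of $W$.*

(b) *For every $\omega\in\mathcal S$, the path $\phi_\omega W$ has the same set $\mathcal S$, with the same cores.*

(c) *Every bounded interval lies in the core of a member of $\mathcal S$. Every nonempty open interval contains the window of a member of $\mathcal S$.*

*Proof.* We use repeatedly that dilation by $2$ about any point is ergodic for $W$. It is in fact mixing, since $2^{-n/2}\mathbb E[W_sW_{2^nt}]\to0$.

(a) Let $\mu$ be the expected number of candidates with length in $[1,2)$ and $p\in[0,1)$. This number is bounded by the separation noted above. By dominated convergence, $\mu\to0$ as $\kappa\to\infty$. Fix $\kappa$ with $8\mu<1$.

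Among candidates with length in $[1,2)$, stationarity gives
$$\mathbb E\,\#\{\sigma\in[0,1)\}=\sum_{n\in\mathbb Z}\mathbb E\,\#\{\sigma\in[-n,1-n),\ p\in[0,1)\}=\mu,$$
and likewise for $\tau$. For lengths in $[2^j,2^{j+1})$, both intensities equal $2^{-j}\mu$, by scaling. So the expected number of candidates of length at least $1$ with $\sigma$ or $\tau$ in $[-1,1]$ is at most $8\mu<1$. With positive probability there are none. By ergodicity, for every rational $t$ there are arbitrarily large $\ell$ such that
$$\text{no candidate of length}\ge\ell\text{ has }\sigma\text{ or }\tau\text{ in }[t-\ell,t+\ell]. \tag{5.3}$$

Given a candidate $\omega_0$, choose a rational $t\in I_0$ and an $\ell>|I_0|$ satisfying (5.3). Consider a chain of candidates $\omega_0,\omega_1,\dots$ in which each term cuts the preceding one. Their windows increase strictly. If $|I_n|<\ell$, then $I_n\subset[t-\ell,t+\ell]$, and (5.3) gives $|I_{n+1}|<\ell$. By (5.2), all chains starting from $\omega_0$ together involve only finitely many candidates.

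The rule in (a) therefore decides the status of $\omega_0$ by a finite recursion. This gives existence, uniqueness and measurability. Equivariance follows from uniqueness.

(b) By Lemma 5.2 and (5.1), part (a) holds almost surely for all the paths $\phi_\omega W$. It suffices to check that $\mathcal S(W)$ satisfies the rule for $\phi_\omega W$.

The members of $\mathcal S(W)$ are not cut by $\omega$. By Lemma 5.1(c), they remain candidates with the same cores. Now take a candidate of $\phi_\omega W$. If $\omega$ cuts it, then it is not in $\mathcal S(W)$, as the rule requires. If not, it is also a candidate of $W$, and the rule holds for it already.

(c) We first show that candidates exist with positive probability. Take $h>2\kappa$, and consider the piecewise linear path with values $-h,h,0,2h$ at times $0,2,3,5$. With positive probability, $W$ is as close to it on $[0,5]$ as we wish. On this event, let $p$ be the maximizer on $[1,3]$ and $q$ the minimizer on $[2,4]$. Let $a$ be the last visit to $W_q$ before $p$, and $b$ the first visit to $W_p$ after $q$. These times are close to $(1,2,3,4)$ when listed in order, and they form a candidate.

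If there is a candidate, then $\mathcal S$ is nonempty, by the rule in (a). Moreover every core has $\sigma<\tau$, because Brownian motion almost surely has no point of increase or decrease [7].

By countability of rational intervals and affine invariance, each of the following events has positive probability: some member of $\mathcal S$ has a core containing $[-1,1]$; some member has a window contained in $[-1,1]$. By ergodicity, the first holds for infinitely many intervals $[-2^n,2^n]$, $n\ge0$. For each rational $t$, the second holds for infinitely many intervals $[t-2^{-n},t+2^{-n}]$. ∎

For members of $\mathcal S$, write $\omega'\prec\omega$ if $I'\subset(\sigma,\tau)$. No member cuts another, so Lemma 5.1(b) gives:
$$\text{distinct members of }\mathcal S\text{ with intersecting cores are comparable.} \tag{5.4}$$

The ancestors of a member thus form a chain. This chain is nonempty by Lemma 5.3(c), and by (5.2) it has a smallest element, the *parent*. For the same reasons, any two members reach a common ancestor in finitely many steps.

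Every member has *infinitely many children*. Otherwise some interval $(\sigma,\sigma+\delta)$ would avoid the windows of all its descendants, contrary to Lemma 5.3(c). We list the children by decreasing length, breaking ties from left to right. By (5.2), this enumerates them by $\mathbb N$.

### 5.3. Free labels

The group $\mathrm{Aff}$ acts on the half-plane $\mathbb H=\{(t,y):y>0\}$ by $g(t,y)=(h+rt,ry)$. The action preserves the hyperbolic metric and the area $dt\,dy/y^2$. For $x\in\mathbb H$, let $g_x$ be the unique element that sends $(0,1)$ to $x$. On subsets of $\mathbb H$ we put $g^*\Pi=g^{-1}\Pi$.

A system *has free labels* if it is isomorphic to a system $(Z,(U_x)_{x\in\Pi})$ such that:

- $\Pi\subset\mathbb H$ is nonempty, locally finite, and an equivariant function of a system $Z$;
- given $Z$, the labels $U_x$ are independent and uniform on $[0,1]$;
- the action moves each label along with its point.

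**Proposition 5.4.** *The system $\mathsf B$ has free labels.*

*Proof.* We work on a set of full measure on which the conclusions of Section 5.2 hold. By Lemma 5.2, we may take it invariant under the countable group generated by the $\Phi_{s,t}$ with $s,t$ rational.

*Step 1: the signs.* For $\omega\in\mathcal S$, let $\epsilon_\omega$ be the sign of $W-m$ at the first maximizer of $|W-m|$ on $K$. We claim that, for $\omega'\in\mathcal S$,
$$\phi_{\omega'}\text{ changes }\epsilon_\omega\iff\omega\preceq\omega'. \tag{5.5}$$
If $\omega\preceq\omega'$, all of $K$ is reflected. If the cores are disjoint, nothing changes on $K$. If $\omega'\prec\omega$, the path changes only on $P'$, where it stays strictly between $W_{p'}$ and $W_{q'}$. So $P'$ contains no maximizer of $|W-m|$, before or after the reflection. By (5.4), this proves (5.5).

*Step 2: the invariant data.* For $\omega\in\mathcal S$ with parent $\bar\omega$, whose core is $[\bar\sigma,\bar\tau]$, put
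$$z_\omega=\epsilon_{\bar\omega}\,\frac{W_\sigma-W_{\bar\sigma}}{\sqrt{b-a}}.$$
Let $\Pi$ be the set of points $x=(a,b-a)$, $\omega\in\mathcal S$. Distinct cycles give distinct points, and $\Pi$ is locally finite by (5.2). Let $Z$ be $\Pi$ with the marks $(g_x^{-1}K,z_\omega)$. It is an equivariant function of $W$, and it determines the order $\prec$.

Each reflection $\phi_{\omega'}$, $\omega'\in\mathcal S$, preserves $Z$. Windows and cores are preserved by Lemma 5.3(b). If $\bar\omega\preceq\omega'$, both factors of $z_\omega$ change sign. Otherwise $\epsilon_{\bar\omega}$ is unchanged, and by (5.4) neither $\sigma$ nor $\bar\sigma$ lies in $(\sigma',\tau')$.

*Step 3: reconstruction.* The pair $(Z,\epsilon)$ determines all the increments $W_\sigma-W_{\bar\sigma}$. Through common ancestors, it determines $W_\sigma-W_{\sigma'}$ for any two members of $\mathcal S$. The times $\sigma$ are dense by Lemma 5.3(c). Hence $(Z,\epsilon)$ determines $W$.

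*Step 4: the law of the signs.* Enumerate $\mathcal S=\{\omega_1,\omega_2,\dots\}$ as a measurable function of $Z$. This enumeration is used only in the present step and need not be equivariant.

By Step 2, the map $W\mapsto\phi_{\omega_n}W$ is an involution. By (5.1), it agrees with one of the measure-preserving maps $\Phi_{s,t}$ on each piece of a countable measurable partition. It therefore preserves Wiener measure.

Consequently, the conditional law of $\epsilon$ given $Z$ is invariant under each of the sign changes (5.5). Let $F$ be a finite set of indices, listed compatibly with $\prec$. Restricted to $F$, the sign changes indexed by $F$ form a triangular matrix with unit diagonal over $\mathbb Z/2\mathbb Z$. So they generate $\{\pm1\}^F$. It follows that, given $Z$, the signs are independent and fair.

*Step 5: the labels.* For the point $x$ of $\omega$, let $U_x$ be the number whose binary digits are given by the signs of the children of $\omega$, in the order fixed in Section 5.2. The sets of children partition $\mathcal S$ into infinite sets determined by $Z$. Given $Z$, the labels are therefore independent and uniform, and they determine $\epsilon$ almost surely. The map $W\mapsto(Z,U)$ is equivariant, and it is injective on a set of full measure by Step 3. ∎

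Step 5 turns one sign per point into infinitely many per point. The mass transport principle would forbid such a regrouping over a unimodular group.

### 5.4. Proof of the isomorphism theorem

Let $\mathsf N$ be the system given by a Gaussian white noise $\xi$ on $\mathbb H$, with $(g^*\xi)(F)=\xi(F\circ g^{-1})$.

**Lemma 5.5.** *If $\mathsf X$ has free labels, then $\mathsf X\times\mathsf N\cong\mathsf X$. The same holds with $\mathsf N$ replaced by a Poisson process on $\mathbb H$ whose intensity is a multiple of the area.*

*Proof.* Let $D_x$, $x\in\Pi$, be the hyperbolic Voronoi cells of $\Pi$. They have positive area and partition $\mathbb H$ up to a null set.

Fix a dense sequence $(F_j)$ in $L^2(\mathbb H)$. Apply the Gram–Schmidt procedure to the functions $(F_j\circ g_x^{-1})\mathbf 1_{D_x}$, skipping dependent terms. This gives an orthonormal basis $(e_{x,j})_{j\ge1}$ of $L^2(D_x)$ that depends measurably and equivariantly on $\Pi$.

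For white noise, put $N_x=(\xi(e_{x,j}))_{j\ge1}$. For a Poisson process, let $N_x$ be the image under $g_x^{-1}$ of its restriction to $D_x$. Given $Z$, the pairs $(U_x,N_x)$ are independent. Each has an atomless law depending only on $g_x^{-1}D_x$. Together with $Z$, they determine both $\mathsf X$ and the noise.

Encode $(U_x,N_x)$ as a real number by a fixed Borel injection, and apply to this number its conditional distribution function given $Z$. That function is continuous, so the result $U'_x$ is uniform, and the quantile function inverts the operation almost surely. We have obtained an isomorphism from the product system onto $(Z,U')$, which has the law of $(Z,U)$. ∎

**Lemma 5.6.** $\mathsf N\cong\mathsf B^{\mathbb N}$.

*Proof.* This is the classical decomposition of the regular representation of $\mathrm{Aff}$. Let $(u_j)$ be a real orthonormal basis of $L^2((0,\infty),dy/y^2)$. Taking Fourier transforms in $t$, define $\iota_j:L^2(\mathbb R)\to L^2(\mathbb H)$ by
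$$\widehat{\iota_jf}(\lambda,y)=\hat f(\lambda)\,|\lambda|^{-1/2}u_j(|\lambda|y).$$
For each $\lambda\ne0$, the functions $|\lambda|^{-1/2}u_j(|\lambda|\,\cdot)$ again form an orthonormal basis. So the $\iota_j$ are isometries whose ranges are orthogonal and span $L^2(\mathbb H)$.

Direct substitution gives $\iota_j(r^{-1/2}f\circ g^{-1})=(\iota_jf)\circ g^{-1}$. Hence the $\xi\circ\iota_j$ are independent Brownian motions that depend equivariantly on $\xi$ and determine it. ∎

*Proof of Theorem 3.1.* Proposition 5.4 and Lemmas 5.5 and 5.6 give
$$\mathsf B\cong\mathsf B\times\mathsf N\cong\mathsf B\times\mathsf B^{\mathbb N}\cong\mathsf B^{\mathbb N}\cong\mathsf N.$$
Hence $\mathsf B^k\cong(\mathsf B^{\mathbb N})^k\cong\mathsf B$ for every $k\ge1$. By Lemma 2.3, this covers every mfBm.

Let $\mathsf L$ be the symmetric $\beta$-stable process. It is determined by its jumps. Record a jump of size $v$ at time $t$ as the point $(t,|v|^\beta)\in\mathbb H$. The positive and negative jumps then give independent Poisson processes $\Pi^+$ and $\Pi^-$, with intensities proportional to the area, and the correspondence is equivariant. Two applications of Lemma 5.5 give $\mathsf B\times\mathsf L\cong\mathsf B$.

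The system $\mathsf L$ also has free labels. Let $\Pi$ consist of the points of $\Pi^+$ whose Voronoi cells meet $\Pi^-$, and let $Z=(\Pi^+,\Pi)$. Given $Z$, the restrictions of $\Pi^-$ to these cells are independent and have atomless laws. They can be encoded as uniform labels as in Lemma 5.5. Therefore
$$\mathsf L\cong\mathsf L\times\mathsf N\cong\mathsf L\times\mathsf B\cong\mathsf B.\qquad∎$$

### 5.5. Proofs of the results on couplings

By Section 2.2, it suffices to construct the Brownian motions $W^i$. Shifts are mixing for $\mathsf B$, so every equivariant function of a system isomorphic to $\mathsf B$ is mixing.

*Proof of Theorem 3.2.* If $G$ has rank one, then $|G_{i1}|=1$ for all $i$. By (2.2), the variable $W^i(f)-W^1(G_{i1}f)$ has variance zero. So the coupling is a linear function of $W^1$ and is Gaussian.

Now let $G=AA^*$, with $A\in\mathbb C^{d\times k}$ of rank $k\ge2$. We use the known fact that finitely many Gaussian projections do not force a vector to be Gaussian (see [13]), in the following explicit form.

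Choose nonzero vectors $v_i\in\mathbb C^k$ with $(Av_i)_i=0$, and put $\Delta_i=\partial_{v_i}^2+\partial_{\mathrm iv_i}^2$. Let $\psi$ be a smooth compactly supported real function on $\mathbb C^k$ with integral $1$. For small $\delta>0$,
$$\pi^{-k}e^{-|\zeta|^2}+\delta\,\Delta_1\cdots\Delta_d\psi(\zeta) \tag{5.6}$$
is a probability density. Integration by parts shows that a vector $\zeta$ with this density has three properties.

- Each $(A\zeta)_i$ is standard complex Gaussian, since $\Delta_i$ annihilates functions of $(A\zeta)_i$.
- All moments of order less than $2d$ are those of the standard complex Gaussian vector.
- For $u\in\mathbb C^k$, the cumulant of order $2d$ of $\operatorname{Re}(u\cdot\zeta)$ is $c(u)=\delta(2d)!\prod_i|u\cdot v_i|^2$, where $u\cdot\zeta=\sum_lu_l\zeta^l$.

Work on $\mathsf B\times\mathsf N$. Let $(e_n)$, with $n=(x,j)$, be the random basis of $L^2(\mathbb H)$ from Lemma 5.5, and put $h_n=\iota_1^*e_n$. Parseval's identity, applied to $f$ and to $\mathrm if$, gives
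$$\sum_n|(f,h_n)|^2=2\|f\|^2.$$
Let $\chi:\mathbb R\to\mathbb C^k$ be a Borel map carrying the standard normal law to (5.6), and put $\zeta_n=\chi(\xi(e_n))$. Define
$$\tilde V^l(f)=\sum_n\operatorname{Re}\big(\zeta^l_n\,(f,h_n)\big),\qquad \tilde W=A\tilde V.$$
Given the basis, the series has independent centered terms and converges unconditionally in every $L^p$, $p<\infty$. The construction is therefore equivariant.

Given the basis, $\tilde W^i(f)=\sum_n\operatorname{Re}\big((A\zeta_n)_i(f,h_n)\big)$ is centered Gaussian with variance $\|f\|^2$. So each $\tilde W^i$ is a Brownian motion. The $\tilde V^l$ have the covariances of independent Brownian motions, so the coherence matrix of $\tilde W$ is $AA^*=G$.

If $\tilde W$ were Gaussian, then $\tilde V$ would be Gaussian, because $A$ has a left inverse. Choose $u$ with $c(u)>0$, and $f\ne0$. Given the basis, the variable $\sum_l\tilde V^l(u_lf)$ has mean zero, a deterministic variance, and vanishing cumulants of orders $3,\dots,2d-1$. Its moment of order $2d$ therefore exceeds the Gaussian value by
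$$c(u)\,\mathbb E\sum_n|(f,h_n)|^{2d}>0.$$
Thus $\tilde W$ is not Gaussian. ∎

*Proof of Theorem 3.3.* Let $V$ be a standard $d$-dimensional Brownian motion.

*Step 1: isomorphisms close to a projection.* Fix an isomorphism $\Theta:\mathsf B\to\mathsf B^{\mathbb N}$, and write $\Theta(V^1)=(X_1,X_2,\dots)$. Then
$$\Psi_n(V)=\Theta^{-1}(X_1,\dots,X_n,V^2,\dots,V^d,X_{n+1},X_{n+2},\dots)$$
defines an isomorphism from $\mathsf B^d$ to $\mathsf B$.

The variables $V^1(f)$ and $\Psi_n(V)(f)$ are at the same $L^2$ distance from $\mathbb E[V^1(f)\mid X_1,\dots,X_n]$. This distance tends to zero, by martingale convergence. Applying Lemma 2.3 to the coupling $(\Psi_n(V),V^1)$, we obtain constants $\delta_n\to0$ such that
$$\|\Psi_n(V)(f)-V^1(f)\|_{L^2}=\delta_n\|f\|\qquad\text{for all }f. \tag{5.7}$$

*Step 2: a continuous family of couplings.* Let $\mathcal K$ be a small closed ball centered at $G$ in the affine space of Hermitian matrices with unit diagonal, chosen so that all its elements are positive definite. For $M\in\mathcal K$, the rows of $M^{1/2}$ are unit vectors. Complete the $i$th row to a unitary matrix $O_i(M)$ having it as first row. If $\mathcal K$ is small, the Gram–Schmidt procedure does this continuously in $M$. Put
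$$\tilde W^i=\Psi_n\big(O_i(M)V\big),\qquad i=1,\dots,d.$$

Each map $V\mapsto\tilde W^i$ is an isomorphism from $\mathsf B^d$ to $\mathsf B$. Hence $\tilde W$ is a mixing self-similar coupling. Each of its components determines $V$, and so determines all the others. Denote its coherence matrix by $T_n(M)$.

The map $T_n$ is continuous. Indeed, for any square-integrable functional $\varphi$, the map $O\mapsto\varphi(OV)$ is continuous from the unitary group into $L^2$. This is clear for polynomials in Wiener integrals. It extends by density, because $OV$ has the law of $V$.

*Step 3: exact matching.* The Gaussian coupling $M^{1/2}V$ has coherence matrix $M$. Applying (5.7) to $O_i(M)V$ gives
$$\|\tilde W^i(f)-(M^{1/2}V)^i(f)\|_{L^2}=\delta_n\|f\|. \tag{5.8}$$
By (2.2), it follows that $|T_n(M)_{ij}-M_{ij}|\le2\delta_n$ for all $M\in\mathcal K$. For large $n$, the continuous map $M\mapsto G+M-T_n(M)$ therefore sends $\mathcal K$ into itself. Brouwer's theorem gives a fixed point $M$, and there $T_n(M)=G$.

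With this $M$, the process $\tilde B^i_t=\tilde W^i(k^{H_i}_t)$ satisfies 1 and 2. Let $B$ be the mfBm built from $G^{1/2}V$. By (5.8),
$$\|\tilde B^i_t-B^i_t\|_{L^2}\le\big(\delta_n+\|M^{1/2}-G^{1/2}\|\big)|t|^{H_i}.$$
Taking $\mathcal K$ small and then $n$ large gives 3. ∎

*Proof of Corollary 3.4.* Insert $\tilde B$ in (2.1). Integration by parts gives
$$\tilde Y^i_t=\nu_i\alpha_i\int_0^\infty e^{-\alpha_is}\big(\tilde B^i_t-\tilde B^i_{t-s}\big)\,ds.$$
So $\tilde Y$ is stationary and mixing, and its component laws and covariances are those of the mfOU process. Finally, $\nu_i\tilde B^i_t=\tilde Y^i_t-\tilde Y^i_0+\alpha_i\int_0^t\tilde Y^i_s\,ds$. Thus $\tilde Y^i$ determines $\tilde B^i$, hence $\tilde B$, hence $\tilde Y$. ∎

*Proof of Proposition 3.5.* On $[0,\infty)$, each $W^i$ is an $(\mathcal F_t)$-Brownian motion. Let $Q_t$ be their matrix of quadratic covariations. Its entries are bounded by $t$ and are limits in probability of sums of products of increments.

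By joint self-similarity, $Q_t/t$ has the law of $Q_1$. The sequence $Q_{n+1}-Q_n$ is stationary and ergodic, so $Q_n/n\to\mathbb EQ_1$ almost surely. Hence $Q_1$ is deterministic, and $Q_t=t\,\mathbb EQ_1$ for all $t$.

By Lévy's characterization, $W$ is a Brownian motion on $[0,\infty)$ with covariance matrix $\mathbb EQ_1$. Stationarity of the increments extends this to $\mathbb R$. The coupling is therefore Gaussian, and $G=\mathbb EQ_1$ is real. ∎
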